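# Minimax Regret of Contextual-Bandit Recommendation with Asynchronously Changing User Interests

Claude

*Autonomous unpublished manuscript*

## Abstract

The piecewise-stationary disjoint payoff model of Xu et al. (2020) is considered, with $K$ arms, $d$-dimensional features, horizon $T$ and $M$ stationary segments. Their main theorem gives regret $\tilde O(\sqrt{KMT\omega}+d\sqrt{KMT})$, where $\omega$ is a detection window, provided that changes are large and well separated. A polynomial-time algorithm is given here with regret
$$\tilde O\Bigg(\sqrt{dKT\sum_{i=1}^M\min\{d,\sqrt{m_i}\}}\Bigg),$$
where $m_i$ arms change at the start of segment $i$ and $m_1=K$. No condition is placed on the size or spacing of changes. Users, candidate pools and changes may all depend on past recommendations. Lower bounds show that the rate is optimal up to logarithmic factors for long horizons, and that no policy attains it without tuning to the amount of change. In the parameters of Xu et al., the minimax regret is $\tilde\Theta\big(\sqrt{dKMT\min\{d,\sqrt K\}}\big)$. The guarantee also covers their hybrid payoff model.

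## 1 Introduction

Contextual bandits are a standard model for personalized recommendation. A system sees the features of a user, recommends one item (an arm), and observes feedback on that item only. In the disjoint payoff model of Li et al. (2010), each arm has its own unknown preference vector, and the expected reward is linear in the features.

Xu et al. (2020) let these vectors change abruptly, at different times for different arms. Their regret theorem does not benefit from this asynchrony. The algorithm they analyze restarts every arm after each detection, so a change in one item is charged as much as a change in the whole catalogue. This paper determines the cost of a change as a function of the number of arms it affects.

### 1.1 Main Results

Let $\Lambda=\sum_{i=1}^M\min\{d,\sqrt{m_i}\}$. Theorem 1 shows that a polynomial-time algorithm with a single exploration parameter $\gamma$ has regret
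$$\tilde O(\gamma T+dK\Lambda/\gamma).$$
Tuning $\gamma$ gives $\tilde O(\sqrt{dKT\Lambda})$. Since $\Lambda\le dM$, this is never worse than the bound of Xu et al., apart from logarithms. It is better by a factor of $\sqrt d$ when there are many changes and each affects one arm. It is better by $\sqrt d/K^{1/4}$ when all arms change together and $K\le d^2$.

Theorem 2 gives matching lower bounds. It also shows that the tradeoff controlled by $\gamma$ is unavoidable.

### 1.2 Related Work

Without contexts, change detection has been analyzed with global restarts (Cao et al. 2019) and with per-arm restarts (Besson et al. 2019). Ding, Hsieh and Sharpnack (2020) study a multiscale detector for the disjoint model. Gerogiannis et al. (2025) add detection to general bandit algorithms under conditions on the change points.

Chen et al. (2019) and Wei and Luo (2021) need neither such conditions nor knowledge of $M$. Their results use independently drawn contexts or a fixed action set. Hu et al. (2026) allow history-dependent action sets and measure change by path length.

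The closest work is Jin (2026), on the *stationary* problem with history-dependent actions and one shared parameter of dimension $D\ge K$. Jin proves the minimax rate $\tilde\Theta(K^{1/4}\sqrt{DT})$ with an algorithm that enumerates exponentially many corrections to ridge regression. Two ideas used below appear in that paper:

- balancing extra exploration against a limited number of large prediction errors;
- hiding a good action behind a feature correlated with the learner's remaining uncertainty.

The contributions here are the treatment of unknown asynchronous changes, a convex program that limits large errors, and a lower bound that conceals which arms have changed.

Marinov and Zimmert (2021) and Qian and Wei (2026) show that adapting to an unknown number of changes is impossible when the *changes* react to the learner. Zhang (2026) shows that it is possible in oblivious context-free bandits. In our lower bounds the changes are fixed in advance and only the features react.

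## 2 Problem Formulation

Let $K,T\ge2$. In round $t$ the environment chooses a nonempty pool $\mathcal A_t\subseteq[K]$, features $x_{t,a}\in\mathbb R^d$ and preference vectors $\theta_a(t)\in\mathbb R^d$. All vectors have norm at most one. These choices may be randomized and may depend on the whole past.

The learner sees the pool and the features, plays $a_t\in\mathcal A_t$, and receives $r_t=\mu_{t,a_t}+\xi_t$. Given everything that precedes it, the noise satisfies $\mathbb E e^{\beta\xi_t}\le e^{\beta^2/2}$ for all real $\beta$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu_{t,a}-\mu_{t,a_t}\Big).$$

Throughout, $\iota=10\log(KT)$ and $\|x\|_V^2=x^\top Vx$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide powers of $\iota$.

### 2.1 Disjoint Payoff Model

The mean reward is $\mu_{t,a}=x_{t,a}^\top\theta_a(t)$. We call the features *shared* if $x_{t,a}$ does not depend on $a$, as in Xu et al.

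Let $\nu_1=1$, and let $\nu_2<\dots<\nu_M$ be the rounds in which some preference vector differs from its previous value. Let $m_i$ be the number of arms that change at $\nu_i$. By convention every arm changes at $\nu_1$, so $m_1=K$. We write $\mathcal C(M,m)$ for the environments with at most $M$ segments and $m_i\le m$ for all $i\ge2$.

### 2.2 Hybrid Payoff Model

In the hybrid model of Xu et al., the features are shared and each arm also has a fixed vector $y_a$. For an unknown constant matrix $W_c$,
$$\mu_{t,a}=x_t^\top\theta_a(t)+\mathrm{vec}(x_ty_a^\top)^\top\mathrm{vec}(W_c).$$

### 2.3 Comparisons with Existing Results

The table specializes earlier guarantees to the disjoint model and omits logarithms. The third and fourth rows are benchmarks obtained by combining known results.

| Method | Regret | Requirements |
|---|---|---|
| Xu et al. (2020) | $\sqrt{KMT\omega}+d\sqrt{KMT}$ | large, separated changes; fixed pool; tuning |
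| Chen et al. (2019), with $e^{\tilde O(dK)}$ policies | $K\sqrt{dMT}$ | independently drawn contexts |
| SquareCB (Foster and Rakhlin 2020) with tracking regression (Hazan and Seshadhri 2009) | $\sqrt{dKT\sum_im_i}$ | tuning |
| Jin (2026), restarted at every change | $K^{3/4}\sqrt{dMT}$ | known change points; exponential time |
| **Theorem 1** | $\sqrt{dKT\sum_i\min\{d,\sqrt{m_i}\}}$ | tuning |

The last rate is at most each of the others, and it can be polynomially smaller than all of them at once. For example, take $d=K\le M$ and $m_i=\sqrt K$ for $i\ge2$. The best earlier row is then $K^{5/4}\sqrt{MT}$, and the last is $K^{9/8}\sqrt{MT}$.

## 3 Multi-Window Elimination under the Disjoint Payoff Model

The algorithm uses accuracy levels, as in Auer (2002) and Chu et al. (2011). Given $\gamma\in[1/T,1/2]$, there are $L=\lfloor\log_2(1/\gamma)\rfloor$ levels. Level $\ell$ has parameters
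$$\epsilon=2^{-\ell},\qquad p=\frac{\gamma}{K\epsilon}\le\frac1K,\qquad H=\Big\lceil\frac{9d^2\iota}{p\epsilon^2}\Big\rceil,\qquad \zeta=\frac{\epsilon}{4\iota},\qquad\eta=\frac\epsilon{11}.$$
Each level keeps its own data for each arm, and we suppress the level index. Let $V_a(\tau,t)=I+\sum xx^\top$, where the sum is over the observations of arm $a$ stored at the level during rounds $[\tau,t)$.

### 3.1 Parameter Estimation and Arm Selection

**Algorithm 1 (Multi-Window Elimination).** In round $t$, set $\mathcal K=\mathcal A_t$. For $\ell=1,\dots,L$, perform the following steps.

1. *Refresh.* Check whether
$$\|x_{t,a}\|^2_{V_a(\tau,t)^{-1}}\le\frac{d}{p\,(t-\tau)}\qquad\text{for all }a\in\mathcal K,\ 1\le\tau<t.\tag{1}$$
If some arm violates (1), play it, store the observation at this level, and end the round.
2. *Forecast.* For each $a\in\mathcal K$, compute $\hat y_{t,a}$ from (4) below.
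3. *Probe.* Draw at most one arm, each $a\in\mathcal K$ having probability $p$. If an arm is drawn, play it, store the observation at this level, update its weights by (5), and end the round.
4. *Eliminate.* Keep in $\mathcal K$ only the arms with $\hat y_{t,a}\ge\max_{b\in\mathcal K}\hat y_{t,b}-8\epsilon$.

If the round passes every level, play any arm of $\mathcal K$ and discard the observation.

The forecast for an arm combines several estimators, called experts. The prediction $f^E_{t,a}$ of expert $E$ is the inner product of $x_{t,a}$ with its current estimate, clipped to $[-1,1]$.

The *default expert*, indexed by $0$, is ridge regression with unit penalty on the arm's observations stored during the last $H$ rounds.

There is also an expert for each pair $1\le\tau<\sigma\le T$. It uses the arm's stored observations from round $\tau$ on, listed as $(x_1,r_1),(x_2,r_2),\dots$ Call an observation *marked* if it comes from a probe in a round $\ge\sigma$. Put
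$$V_j=I+\sum_{i\le j}x_ix_i^\top,\qquad s=\frac d{p(\sigma-\tau)},\qquad\kappa=\frac{\zeta^2}{2\iota s}.$$
For each marked $i$, start from $v_{i,i}=x_i$ and define, for $j>i$,
$$\alpha_{ij}=\kappa\,\mathbb 1\{j\text{ marked}\}\,v_{i,j-1}^\top V_{j-1}^{-1}x_j,\qquad v_{i,j}=v_{i,j-1}-\alpha_{ij}x_j.\tag{2}$$
These weights define the nested polyhedra
$$\mathcal P_n=\Big\{w:\ \Big|\sum_{j=i+1}^{n'}\alpha_{ij}(r_j-x_j^\top w)\Big|\le\zeta\ \text{ for all marked } i \text{ and } i\le n'\le n\Big\}.$$
After $n$ observations, the expert's estimate is
$$w_n=\arg\min_{w\in\mathcal P_n}F_n(w),\qquad F_n(w)=\|w\|^2+\sum_{j\le n}(r_j-x_j^\top w)^2,\tag{3}$$
with $w_n=0$ if $\mathcal P_n$ is empty.

The constraints use later rewards to check the estimate at an earlier feature $x_i$. The weights (2) resemble the decorrelating weights of Deshpande et al. (2018). Their analysis runs gradient descent backward in time, an idea also used by Jain et al. (2021).

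### 3.2 Change Tracking and Model Update

Experts are combined separately for each arm by defensive forecasting (Vovk, Takemura and Shafer 2005) with sleeping experts (Freund et al. 1997). Starting an expert in every round follows Hazan and Seshadhri (2009).

Time is cut into *frames* of $H$ rounds. At the start of each frame, the weight $W_0$ is set to $1$ and every other weight to $e^{-3\iota}$. The experts keep their data. The default expert is always awake, and expert $(\tau,\sigma)$ is awake from round $\sigma$ on. Let
$$\psi(z)=\mathrm{sign}(z)\min\{1,(|z|/\epsilon-2)_+\}.$$
The forecast $\hat y_{t,a}$ is the smallest $y\in[-1,1]$ with
$$\sum_{E\text{ awake}}W_E\,\psi(f^E_{t,a}-y)=0.\tag{4}$$
A solution exists because the left side is continuous, nonnegative at $-1$ and nonpositive at $1$.

Write $\psi_E=\psi(f^E_{t,a}-\hat y_{t,a})$ for awake experts and $\psi_E=0$ otherwise. After a probe of $a$, its weights are updated by
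$$W_E\leftarrow W_E\exp\big(\eta\psi_E(r_t-\hat y_{t,a})-5\eta^2\psi_E^2\big).\tag{5}$$

Each level and arm has at most $T^2$ experts. Problem (3) is a convex quadratic program with $d$ variables and $O(T^2)$ constraints, and (4) is a monotone piecewise-linear equation. The running time is therefore polynomial in $d$, $K$ and $T$.

### 3.3 Regret Analysis

**Theorem 1.** *For every $\gamma\in[1/T,1/2]$ and every environment, Algorithm 1 satisfies*
$$R(T)\le C\iota^4\Big(\gamma T+\frac{dK\,\mathbb E\Lambda}{\gamma}\Big),\qquad\Lambda=\sum_{i=1}^M\min\{d,\sqrt{m_i}\}.$$
*If $\mathbb E\Lambda\le\bar\Lambda$, the choice $\gamma=\min\{1/2,\sqrt{dK\bar\Lambda/T}\}$ gives $R(T)\le C\iota^4\sqrt{dKT\bar\Lambda}$.*

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *Let $K\ge3$, $d\ge2$, $1\le m\le K$ and $T\ge8MKd^3$. Fix any policy.*

*(a) Some environment with shared features and at most $M$ segments forces*
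$$R(T)\ge c\sqrt{dKMT\min\{d,\sqrt K\}/\iota}.$$

*(b) Suppose that the policy has regret at most $B$ in every stationary environment. Then some environment in $\mathcal C(M,m)$ forces*
$$R(T)\ge c\min\Big\{\frac T{\sqrt d},\ \frac{dKMT\min\{d,\sqrt m\}}{\iota B}\Big\}.$$
*If $d\ge2K$, this remains true when all environments are restricted to shared features.*

*In both parts, every arm is always available and the preference vectors are fixed before the interaction.*

*Proof.* See Appendix A.5. ∎

**Corollary 1.** *Under the conditions of Theorem 2, the minimax regret over $\mathcal C(M,m)$ is*
$$\tilde\Theta\Big(\sqrt{dKT\big(\min\{d,\sqrt K\}+M\min\{d,\sqrt m\}\big)}\Big).$$
*The same holds for shared features if $m=K$ or $d\ge2K$.*

*Proof.* Theorem 1 gives the upper bound. Theorem 2(a) with one segment gives the first term of the lower bound. For the second, apply Theorem 2(b) with $B$ equal to the policy's worst-case regret over $\mathcal C(M,m)$ and solve for $B$. The assumption on $T$ gives $T/\sqrt d\ge d\sqrt{KMT}$, so the first entry of the minimum causes no loss. For shared features and $m=K$, use Theorem 2(a) directly. ∎

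**Remark 1.** The rate $d\sqrt{KMT}$ of Xu et al. is thus optimal, up to logarithms, when $K\ge d^2$. When $K\le d^2$, the optimal rate is $K^{3/4}\sqrt{dMT}$.

**Remark 2.** Xu et al. tune their exploration rate using $M$, and Theorem 2(b) shows that some such knowledge is necessary. A policy with $\sqrt T$ stationary regret pays order $M\sqrt T$ rather than $\sqrt{MT}$, until its regret becomes linear. Taking $B$ of order $\gamma T$ recovers the cost per change in Theorem 1, up to logarithms.

## 4 Extension to the Hybrid Payoff Model

Xu et al. leave the regret of their hybrid model open. Its cross-features allow a direct reduction.

**Corollary 2.** *If $\|W_cy_a\|\le1$ for all $a$, then Algorithm 1 run on the rewards $r_t/2$ satisfies Theorem 1 in the hybrid model, with $C$ doubled.*

*Proof.* We have $\mu_{t,a}/2=x_t^\top(\theta_a(t)+W_cy_a)/2$. This is a disjoint model whose preference vectors have norm at most one and change exactly when the $\theta_a(t)$ do. ∎

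The lower bounds for shared features carry over by taking $W_c=0$.

## 5 Conclusions and Future Work

Up to logarithms, a change affecting $m$ arms contributes $dKT\min\{d,\sqrt m\}$ to the squared minimax regret. This rate is attainable in polynomial time with no assumption that changes are detectable.

Several questions remain. For shared features with $d<2K$ and $m<K$, Theorem 1 holds but we have not proved a matching lower bound in general. The lower bounds use history-dependent features, so they do not rule out smaller regret for users fixed in advance. Finally, the logarithmic factors and the running time have not been optimized, and the algorithm has not been tested empirically.

## A Appendices

### A.1 Proof of Theorem 1

We use two probability bounds, each of which fails with probability at most $e^{-\iota}$.

- *Ville's inequality.* A nonnegative supermartingale never exceeds $e^\iota$ times its initial value.
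- *The self-normalized bound* (Abbasi-Yadkori et al. 2011, Theorem 1). If each $x_j$ is determined before $\xi_j$ and $V_n=I+\sum_{j\le n}x_jx_j^\top$, then for all $n$,
$$\Big\|\sum_{j\le n}\xi_jx_j\Big\|^2_{V_n^{-1}}\le2\iota+\log\det V_n.\tag{6}$$

For each level and arm, the proofs below apply these bounds to a fixed list of at most $10T^3$ processes. Let $\mathcal G$ be the event that all of them hold. Then $\mathbb P(\mathcal G^c)\le10KT^4e^{-\iota}\le1/T$. We also use $\log\det V_n\le d\log(1+T)\le d\iota$.

Fix a level and an arm $a$. A round is a *visit* if it reaches Step 2 with $a\in\mathcal K$, so (1) holds at every visit. A visit is a *mistake* if $|\hat y_{t,a}-\mu_{t,a}|>4\epsilon$. For $E=(\tau,\sigma)$, define
$$Q_E(t)=\sum_{\text{probes }t'\in[\sigma,t]\text{ of }a}(f^E_{t',a}-\mu_{t',a})^2\,\mathbb 1\{|f^E_{t',a}-\mu_{t',a}|>\epsilon\}.$$

The theorem follows from three lemmas, proved in A.2–A.4. The first bounds the cost of enforcing (1).

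**Lemma 1.** *Arm $a$ is refreshed at most $8pT\iota^2$ times at the level.*

The second shows that an expert's large errors shrink in proportion to its waiting time $\sigma-\tau$.

**Lemma 2.** *On $\mathcal G$, if $\theta_a$ is constant on $[\tau,t]$, then $E=(\tau,\sigma)$ satisfies*
$$Q_E(t)\le\frac{Cd^2\iota^6}{p\epsilon^2(\sigma-\tau)}.$$

The third transfers the accuracy of the experts to the forecast.

**Lemma 3.** *On $\mathcal G$, let $t$ lie in the frame starting at $t_0$.*

*(a) If $t_0>H$ and $\theta_a$ is constant on $[t_0-H,t]$, there is no mistake in $[t_0,t]$.*

*(b) For every $E=(\tau,\sigma)$, there are at most $C(\iota+Q_E(t))/(p\epsilon^2)$ mistakes in $[\max\{t_0,\sigma\},t]$.*

**Rounds with a mistake.** Work on $\mathcal G$ at a fixed level. Charge a mistake on arm $a$ in round $t$ to the last change $\nu_i\le t$ of that arm. By Lemma 3(a), $t$ lies in the frame containing $\nu_i$ or in the next one.

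If $m_i>d^2$, the mistakes charged to $\nu_i$ therefore occupy at most $2H\le Cd^2\iota/(p\epsilon^2)$ rounds.

If $m_i\le d^2$, put $h=\lceil\iota^3d\sqrt{m_i}/(p\epsilon^2)\rceil$ and count all rounds of $[\nu_i,\nu_i+h)$. For later rounds, consider expert $E=(\nu_i,\nu_i+h)$ of each changed arm. Until that arm changes again, Lemma 2 gives $Q_E\le Cd\iota^3/\sqrt{m_i}$. Apply Lemma 3(b) to the two frames and the $m_i$ arms. The number of rounds charged is at most
$$h+\frac{Cm_i}{p\epsilon^2}\Big(\iota+\frac{d\iota^3}{\sqrt{m_i}}\Big)\le\frac{C\iota^3d\sqrt{m_i}}{p\epsilon^2},$$
where we used $m_i\le d\sqrt{m_i}$.

In total, at most $C\iota^3d\Lambda/(p\epsilon^2)$ rounds contain a mistake at the level.

**Regret.** Call a round *costly* at a level if it ends there or contains a mistake there. If a round is not costly at levels $1,\dots,\ell$, then by induction an optimal arm survives these levels and every survivor has gap at most $16\cdot2^{-\ell}$. The same statement is trivial for $\ell=0$.

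A round that is first costly at level $\ell$ therefore has regret at most $32\cdot2^{-\ell}$. A round that is never costly has regret at most $16\cdot2^{-L}\le32\gamma$.

A level makes at most $KpT$ probes in expectation and at most $8KpT\iota^2$ refreshes. Its contribution to the regret is thus at most
$$32\epsilon\Big(9KpT\iota^2+\frac{C\iota^3d\,\mathbb E\Lambda}{p\epsilon^2}\Big)\le C\iota^3\Big(\gamma T+\frac{dK\,\mathbb E\Lambda}\gamma\Big).$$
Sum over the $L\le\iota$ levels. Add $32\gamma T$ for the rounds that are never costly, and $2T\,\mathbb P(\mathcal G^c)\le2$ for the failure event. This proves the first claim.

The second follows by substitution, using $R(T)\le2T$ when $\gamma=1/2$. ∎

### A.2 Proof of Lemma 1

For each refresh of $a$, choose a $\tau$ that violates (1). Assign the refresh to class $j$ if $2^j\le t-\tau<2^{j+1}$. There are at most $\iota$ classes.

Fix $j$ and cut time into at most $2T/2^j$ intervals of length at most $2^j$. For a class-$j$ refresh with feature $x$, let $U$ be $I$ plus the outer products of the earlier class-$j$ refreshes of $a$ in the same interval. These all lie in $[\tau,t)$, so $U\preceq V_a(\tau,t)$ and
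$$\|x\|^2_{U^{-1}}>\frac d{p\,2^{j+1}}.$$
Since $\|x\|^2_{U^{-1}}\le1$, we also have
$$\|x\|^2_{U^{-1}}\le2\log\big(1+\|x\|^2_{U^{-1}}\big)=2\log\frac{\det(U+xx^\top)}{\det U}.$$
The right side sums to at most $2d\iota$ over an interval. Each interval therefore contains at most $2^{j+2}p\iota$ such refreshes, and each class contains at most $8pT\iota$. ∎

### A.3 Proof of Lemma 2

Use the notation of (2) and (3). Let $\theta=\theta_a(\tau)$, and let $n$ be the number of observations stored in $[\tau,t]$. Then $r_j=x_j^\top\theta+\xi_j$ for $j\le n$. By (1), every marked $j$ has $\|x_j\|^2_{V_{j-1}^{-1}}\le s$. Also $\kappa s\le1$.

**Step 1: $\theta$ is feasible.** Expanding (2) gives
$$\|v_{i,j}\|^2_{V_j^{-1}}\le\|v_{i,j}\|^2_{V_{j-1}^{-1}}\le\|v_{i,j-1}\|^2_{V_{j-1}^{-1}}-\frac{2\alpha_{ij}^2}\kappa+s\alpha_{ij}^2\le\|v_{i,j-1}\|^2_{V_{j-1}^{-1}}-\frac{\alpha_{ij}^2}\kappa.$$
Hence $\sum_j\alpha_{ij}^2\le\kappa s=\zeta^2/(2\iota)$.

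Each $\alpha_{ij}$ is determined before $\xi_j$. Apply Ville's inequality to $\exp\big(\beta\sum_j\alpha_{ij}\xi_j-\frac{\beta^2}2\sum_j\alpha_{ij}^2\big)$ with $\beta=\pm2\iota/\zeta$. It shows that every partial sum of $\sum_j\alpha_{ij}\xi_j$ has absolute value at most $\zeta$. Thus $\theta\in\mathcal P_n$ on $\mathcal G$.

**Step 2: feasible points nearly agree on past features.** Let $g\le n$, let $w,w'\in\mathcal P_g$, and put $\Delta=w'-w$. We claim that
$$\sum_{\text{marked }i\le g}\big(|x_i^\top\Delta|-2\zeta\big)_+^2\le\frac{\|\Delta\|^2_{V_g}}\kappa.\tag{7}$$
Subtracting the constraints for $w$ and $w'$ gives $|(x_i-v_{i,g})^\top\Delta|\le2\zeta$. It therefore suffices to bound $\sum_i(v_{i,g}^\top\Delta)^2$.

Set $\Delta_g=\Delta$ and, going backward,
$$\Delta_{j-1}=\Delta_j-\kappa\,\mathbb 1\{j\text{ marked}\}(x_j^\top\Delta_j)V_{j-1}^{-1}x_j.$$
By (2), $v_{i,j}^\top\Delta_j=v_{i,j-1}^\top\Delta_{j-1}$ for $j>i$. Hence $v_{i,g}^\top\Delta=x_i^\top\Delta_i$. Expanding the square as in Step 1,
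$$\|\Delta_{j-1}\|^2_{V_{j-1}}\le\|\Delta_j\|^2_{V_j}-\kappa\,\mathbb 1\{j\text{ marked}\}(x_j^\top\Delta_j)^2.$$
Summing over $j\le g$ proves (7).

**Step 3: the estimates move little at every time scale.** Let $k_*=\lceil\log_2T\rceil$ and fix $0\le k<k_*$. Let $0=g_0<g_1<\dots<g_q=n$ be the multiples of $2^k$ below $n$, followed by $n$. We claim that, on $\mathcal G$,
$$S:=\sum_{b=1}^q\|w_{g_b}-w_{g_{b-1}}\|^2_{V_{g_{b-1}}}+\|\theta-w_n\|^2_{V_n}\le10d\iota.\tag{8}$$

Write $\bar F_g(w)=F_g(w)-F_g(\theta)$. First-order optimality in (3) gives
$$\|w-w_g\|^2_{V_g}\le\bar F_g(w)-\bar F_g(w_g)\qquad\text{for all }w\in\mathcal P_g.$$
Moreover, $\bar F_{g_{b-1}}=\bar F_{g_b}+2\varphi_b$, where
$$\varphi_b(w)=\sum_{g_{b-1}<j\le g_b}\Big(\xi_jx_j^\top(w-\theta)-\tfrac12\big(x_j^\top(w-\theta)\big)^2\Big).$$
The polyhedra are nested and contain $\theta$, so the optimality inequality applies to every term of $S$. Telescoping, with $-\bar F_0(w_0)=\|\theta\|^2\le1$, gives
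$$S\le1+2\sum_b\varphi_b(w_{g_b}).\tag{9}$$

For a given $b$, abbreviate $V=V_{g_{b-1}}$ and $V'=V_{g_b}$. Let $Z_b$ be the integral of $e^{\varphi_b}$ against the Gaussian law $N(w_{g_{b-1}},2V^{-1})$. Completing the square,
$$\log Z_b=\max_w\Big(\varphi_b(w)-\tfrac14\|w-w_{g_{b-1}}\|_V^2\Big)-\tfrac12\log\frac{\det(2V'-V)}{\det V}.$$
Since $\det(I+2A)\le\det(I+A)^2$ for $A\succeq0$, it follows that
$$\varphi_b(w_{g_b})\le\tfrac14\|w_{g_b}-w_{g_{b-1}}\|^2_V+\log Z_b+\log\frac{\det V'}{\det V}.$$

Each Gaussian law is determined before the observations in its block. Hence $\prod_bZ_b$, viewed as a process in $n$, is a nonnegative supermartingale starting at one. On $\mathcal G$ it is at most $e^\iota$. Substituting into (9) gives $S\le1+S/2+2\iota+2d\iota$, which implies (8).

**Step 4: dyadic chaining.** For marked $i$, put $i_k=\min\{n,2^k\lceil i/2^k\rceil\}$, so that $i_0=i$ and $i_{k_*}=n$. Then
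$$\theta-w_{i-1}=(w_i-w_{i-1})+\sum_{k<k_*}(w_{i_{k+1}}-w_{i_k})+(\theta-w_n).$$
There are $k_*+2\le\iota$ terms. For any one of them, written $\Delta^{(i)}$, we have
$$\sum_{\text{marked }i}\big(|x_i^\top\Delta^{(i)}|-2\zeta\big)_+^2\le\frac{10d\iota}\kappa.\tag{10}$$
The three cases are as follows.

- For the first term, $(x_i^\top\Delta^{(i)})^2\le s\|w_i-w_{i-1}\|^2_{V_{i-1}}$. Use (8) with $k=0$, and $s\le1/\kappa$.
- For a middle term, $i_k$ and $i_{k+1}$ are equal or are consecutive points of the grid at scale $k$, and $i\le i_k$. Apply (7) to each consecutive pair and sum using (8).
- For the last term, apply (7) with $g=n$ and then (8).

Let $e_i=x_i^\top(\theta-w_{i-1})$. Since $2\zeta\iota=\epsilon/2$, the Cauchy–Schwarz inequality and (10) give
$$\sum_{\text{marked }i}(|e_i|-\epsilon/2)_+^2\le\frac{10d\iota^3}\kappa.$$
Clipping cannot increase an error, and $e^2\,\mathbb 1\{|e|>\epsilon\}\le4(|e|-\epsilon/2)_+^2$. Substituting $1/\kappa=32\iota^3s/\epsilon^2$ and the value of $s$ completes the proof. ∎

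### A.4 Proof of Lemma 3

We drop the indices $t,a$. All sums run over the probes of $a$ so far in the frame.

**Upper bound on the weights.** At a probe, let $z=\eta\psi_E(\mu-\hat y)$. Then $|z|\le1/2$ and $z^2\le4\eta^2\psi_E^2$. The conditional mean of the multiplier in (5) is at most
$$\exp\big(z-\tfrac92\eta^2\psi_E^2\big)\le e^{z-z^2}\le1+\eta\psi_E(\mu-\hat y).\tag{11}$$
By (4), the total weight is therefore a supermartingale. It starts below $2$, so on $\mathcal G$ it stays below $2e^\iota$.

**Lower bound on one weight.** Let $e=f^E-\mu$. Since $\psi_E\ne0$ requires $|f^E-\hat y|>2\epsilon$, an awake expert satisfies
$$\psi_E(\mu-\hat y)\ge|\psi_E|(2\epsilon-|e|)\ge\epsilon|\psi_E|-\frac{e^2}\epsilon\mathbb 1\{|e|>\epsilon\}.\tag{12}$$
On $\mathcal G$, Ville's inequality gives $\sum\eta\psi_E\xi\ge-\iota-\frac12\sum\eta^2\psi_E^2$. Combining this with (5), (12) and $\eta=\epsilon/11$,
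$$\log W_E\ge\log W_E^{\rm initial}-\iota+\frac{\epsilon^2}{22}\sum|\psi_E|-\frac1{11}\sum_{E\text{ awake}}e^2\,\mathbb 1\{|e|>\epsilon\}.\tag{13}$$

**Part (a).** At each visit in $[t_0,t]$, the default expert's window has full length and contains no change. Let $V$ be its design matrix and $\hat\theta$ its estimate. By (6),
$$\|\hat\theta-\theta_a\|_V\le1+\sqrt{3d\iota}\le3\sqrt{d\iota}.$$
Together with (1), this bounds its squared error by $9d^2\iota/(pH)\le\epsilon^2$. Hence (13) gives $W_0\ge e^{-\iota}$ throughout $[t_0,t]$.

Let $W'$ be the total weight of the other experts. By (11) and (4), its expected increase at a probe is at most $-\eta W_0\psi_0(\mu-\hat y)$. By (12), this is nonpositive whenever the default expert's error is at most $\epsilon$.

Thus $W'$, stopped at the first visit where that error exceeds $\epsilon$, is a supermartingale. On $\mathcal G$, throughout $[t_0,t]$,
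$$W'\le e^\iota T^2e^{-3\iota}<e^{-\iota}\le W_0.$$
Equation (4) now forces $|\psi_0|<1$. Hence $|\hat y-f^0|<3\epsilon$ and $|\hat y-\mu|<4\epsilon$.

**Part (b).** Combining (13) with $W_E\le2e^\iota$ gives
$$\epsilon^2\sum|\psi_E|\le132\iota+2Q_E(t).$$
At a mistake where $E$ is awake, either $|e|>\epsilon$ or $|\psi_E|=1$. The number $N'$ of probed mistakes in the stated interval is therefore at most $(132\iota+3Q_E(t))/\epsilon^2$.

Let $N$ count all mistakes in that interval. Whether a visit is a mistake is determined before the probe is drawn. For each starting round, $e^{pN/2}2^{-N'}$ is therefore a supermartingale, because $e^{p/2}(1-p/2)\le1$. On $\mathcal G$ this gives $N\le2(\iota+N')/p$. ∎

### A.5 Proof of Theorem 2

We construct random environments. A lower bound on their average regret also holds for some fixed realization of the preference vectors. All rewards are $\pm1$, so the noise condition follows from Hoeffding's lemma.

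We use Marton's (1986) inequality. If $P$ is a law on $\{\pm1\}^\lambda$ and $U$ is uniform, then some coupling of $P$ and $U$ has expected Hamming distance at most $\sqrt{\lambda\,\mathrm{KL}(P\|U)/2}$. Fix one such coupling for each $P$.

**Schedule.** The construction has a group size $2\le k\le K$ and a gap $\epsilon\le1/(4\sqrt d)$, both chosen later. Put
$$d_0=\lfloor d/2\rfloor,\qquad\lambda=\min\{d_0,\lfloor\sqrt k\rfloor\},\qquad n=\max\Big\{1,\Big\lfloor\frac{\lambda^2}{128\iota}\Big\rfloor\Big\}.$$
There are $\lceil M/4\rceil$ *phases*. Each phase has $\lfloor d_0/\lambda\rfloor$ *epochs*, which use disjoint sets of $\lambda$ coordinates among the first $d_0$. Each epoch has $n$ *blocks*. The total number $n_*$ of blocks satisfies
$$\frac{cMd\min\{d,\sqrt k\}}\iota\le n_*\le Md^2.\tag{14}$$

Each block has $D=\lfloor T/(2n_*)\rfloor$ rounds, so the blocks cover between $T/4$ and $T/2$ rounds. The other rounds are idle, with all features zero. Four idle rounds separate consecutive phases.

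**The hidden-arm process.** In each phase, one group of $k$ arms is *live*. For each epoch, every live arm has an independent uniform vector $u_a\in\{\pm1\}^\lambda$, drawn in advance. Throughout the phase, its preference vector equals $u_a/(2\sqrt d)$ on that epoch's coordinates.

The *record* consists of the policy's random seed and all hints, actions, rewards and published labels so far. A group's *ledger* is the part of the record from the current epoch that consists of the hints, the group's pulls and rewards, and the group's labels. A block proceeds as follows.

1. Let $P_a$ be the posterior law of $u_a$ given the live group's ledger. Draw a label $J$ uniformly from that group.
2. Draw a hint $z\in\{\pm1\}^\lambda$ from the coupling of $P_J$ and $U$, conditionally on $u_J$. Every arm's feature equals $2\sqrt d\,\epsilon z/\lambda$ on the epoch's coordinates. Put $Y_a=z^\top u_a/\lambda$.
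3. In round $t$, a live arm has mean $\epsilon(Y_a-b_{t,a})$. The offset $b_{t,a}\in[-1,1]$ is a function of the ledger, specified separately for each part below.
4. Publish $J$ at the end of the block.

Coordinates not mentioned are zero. Publication only serves to define the posteriors, and the policy need not see the labels.

Let $\overline{\mathbb E}$ denote expectation averaged over the non-idle rounds. Let $\bar N$ be the expected number of pulls of live arms per block, averaged over all blocks. The next lemma applies to both constructions below and is proved in A.6.

**Lemma 4.** *In each block, given $J$ and the earlier record, $Y_a$ has mean zero for every live $a\ne J$. Moreover,*
$$\mathbb P\Big(\max_{a\ne J}Y_a^2>2\iota/\lambda\Big)\le1/T.\tag{15}$$
*If $\epsilon^2\bar N\le2^{-19}k$, then*
$$\overline{\mathbb E}\,Y_J\ge\frac78,\qquad\overline{\mathbb E}\,\phi_{t,J}\le\frac1k\,\overline{\mathbb E}\sum_{a\text{ live}}\phi_{t,a}+\frac18\tag{16}$$
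*for any $\phi_{t,a}\in[-1,1]$ determined by the record up to and including $a_t$.*

**Part (a).** Take $k=K$, and first suppose that $\lambda\ge512\iota$. Let all arms be live, set all offsets to zero, and take $\epsilon^2=2^{-19}K/D$. By (14) and the assumption on $T$, we have $\epsilon\le1/(4\sqrt d)$. The features are shared, all norms are at most one, and $\bar N=D$.

Apply (16) with $\phi_{t,a}=\mathbb 1\{a_t=a\}$, together with (15):
$$\overline{\mathbb E}\,Y_{a_t}\le\frac1K+\frac18+\sqrt{\frac{2\iota}\lambda}+\frac1T\le\frac34.$$
Comparing with arm $J$ gives $R(T)\ge(\epsilon/8)(T/4)\ge c\sqrt{KTn_*}$. The claim follows from (14).

If $\lambda<512\iota$, then $\min\{d,\sqrt K\}\le C\iota$, and it suffices to prove $R(T)\ge c\sqrt{dKMT}$. We use the standard lower bound of Auer et al. (2002, Theorem 5.1 and its proof). For $n'\ge K$, if one uniformly random arm has mean $\frac12\sqrt{K/n'}$ and the others have mean zero, every policy has expected regret at least $c\sqrt{Kn'}$ over $n'$ rounds.

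Take $n'=\lfloor T/(dM)\rfloor$. In each of $M$ segments, present each of the $d$ basis vectors for $n'$ rounds, with an independent instance on each coordinate. The preference vectors have squared norm at most $dK/(4n')\le1$. Summing over the $dM$ instances gives the claim.

**Part (b).** Take $k=\min\{\max\{m,2\},K-1\}$. Form $G=\lfloor(K-1)/k\rfloor$ disjoint groups of size $k$, so that $Gk\ge K/3$. The remaining arms, of which there is at least one, are *safe*.

The live group of each phase is drawn independently and uniformly. Arms in the other groups have preference vector zero. At most $2k\le4m$ arms change between phases. Spreading these changes over the four idle rounds places the environment in $\mathcal C(M,m)$.

The offsets conceal the live group. For *every* group, let $b_{t,a}$ be the posterior mean of $Y_a$ given that group's ledger, computed as though the group were live. At the end of a block, each non-live group publishes a label drawn from the posterior law of $J$, computed in the same way.

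To realize the offsets, give arm $a$ a coordinate $o(a)>d_0$.

- Its preference vector has entry $1/2$ at $o(a)$ if it is live or safe.
- Its feature has entry $-2\epsilon b_{t,a}$ at $o(a)$ if it belongs to a group, and $\epsilon/4$ if it is safe.

In general, take $o(a)=d$. If $d\ge2K$, take $o(a)=d_0+a$ and put all these entries in one shared vector. In both cases the preference vectors have norm at most one, and the features have squared norm at most $8d\epsilon^2\le1$. Live arms have the means required in Step 3, safe arms have mean $\epsilon/8$, and all other arms have mean zero.

Define the *null environment* by the same rules, with no live group and uniform hints. It is stationary. The following lemma is proved in A.7.

**Lemma 5.** *For every sequence of live groups, the record has the same law as in the null environment.*

In the null environment, each non-idle pull of a grouped arm costs $\epsilon/8$. There are therefore at most $8B/\epsilon$ such pulls in expectation. By Lemma 5, the same holds in the changing environment, and the live groups are independent of the record. Hence $\bar N\le8B/(\epsilon Gn_*)$. The choice
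$$\epsilon=\min\Big\{\frac1{4\sqrt d},\ \frac{2^{-22}Gk\,n_*}B\Big\}$$
then gives $\epsilon^2\bar N\le2^{-19}k$.

By the tower property and Lemma 4,
$$\mathbb E\sum_{a\text{ live}}b_{t,a}=\mathbb E\sum_{a\text{ live}}Y_a=\mathbb E\,Y_J\le1.$$
Applying (16) with $\phi=b$ gives
$$\overline{\mathbb E}\,\mu_{t,J}\ge\epsilon\Big(\frac78-\frac1k-\frac18\Big)\ge\frac\epsilon4.$$
By Lemma 5, the policy's expected reward is at most $\epsilon/8$ per round, as it is in the null environment. Thus $R(T)\ge\epsilon T/32$. Substituting $\epsilon$ and using (14), $Gk\ge K/3$ and $k\ge2m/3$ proves the claim. ∎

### A.6 Proof of Lemma 4

All posteriors and mutual informations are conditional on the sequence of live groups. For two $\pm1$ variables with means $\alpha$ and $\beta$, where $|\beta|\le1/2$, the chi-square bound gives
$$\mathrm{KL}\le\frac{(\alpha-\beta)^2}{1-\beta^2}\le2(\alpha-\beta)^2.\tag{17}$$

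**Product structure.** Consider the likelihood of the record at the start of a block, as a function of the current epoch's $u=(u_a)$. Each reward of a live arm contributes a factor involving only that arm's vector. Each hint, together with its published label, contributes a factor involving only the labelled arm's vector. These factors are determined by the ledger, and no other factor involves $u$. The posterior of $u$ given the record is therefore $\prod_aP_a$.

Given this record and $J$, the hint is thus uniform and independent of $(u_a)_{a\ne J}$. Each $Y_a$ with $a\ne J$ is an average of $\lambda$ independent fair signs. It has mean zero, and Hoeffding's inequality bounds the probability in (15) by $2Ke^{-\iota}\le1/T$.

**First inequality in (16).** Let $I_j=\mathbb E\sum_a\mathrm{KL}(P_a\|U)$ at the start of block $j$ of an epoch. This is the mutual information between $u$ and the record, and $I_1=0$. The quantity $1-Y_J$ is $2/\lambda$ times the Hamming distance between $z$ and $u_J$. Marton's and Jensen's inequalities therefore give
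$$\mathbb E\,Y_J\ge1-\sqrt{\frac{2I_j}{k\lambda}}.\tag{18}$$

To bound $I_{j+1}-I_j$, additionally reveal $(J,u_J)$ at the start of block $j$ and use the chain rule. This pair contributes at most $\lambda\log2$. Given it, only the rewards of live arms $a\ne J$ carry further information about $u$.

Compare each such reward with a sign of mean $-\epsilon b_{t,a}$. By (17), it contributes at most $2\epsilon^2Y_a^2$ in expectation. If $N_j$ counts the pulls of live arms in the block, then (15) gives
$$I_{j+1}-I_j\le\lambda\log2+\frac{4\epsilon^2\iota}\lambda\mathbb EN_j+2\epsilon^2\le\lambda+\frac{4\epsilon^2\iota}\lambda\mathbb EN_j.$$

If $n=1$, every block has $I_j=0$. Otherwise, since $k\ge\lambda^2$, the average of $I_j/(k\lambda)$ over all blocks is at most
$$\frac nk+\frac{4\iota n\,\epsilon^2\bar N}{k\lambda^2}\le\frac{n\iota}{\lambda^2}\le\frac1{128}.$$
Averaging (18) and applying Jensen's inequality gives $\overline{\mathbb E}\,Y_J\ge7/8$.

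**Second inequality in (16).** Condition on the record at the start of block $j$, and let $N_0=2^{-14}k/\epsilon^2$. The block's transcript consists of its hint, actions and rewards. Cut it just before the reward of the first pull that takes the number of live pulls above $N_0$.

Let $\mathbb P_i$ be the law of the cut transcript given $J=i$. Let $\mathbb Q$ be its law when $z$ is uniform and independent of $u$, with the same rule for the offsets.

Both laws can be generated from independent $z\sim U$ and $u\sim\prod_aP_a$. For $\mathbb P_i$, replace $u_i$ by a vector $u_i'$ drawn from the coupling given $z$. Given $(z,u,u_i')$, the two experiments differ only in the mean of arm $i$, and by at most $2\epsilon$. The chain rule, convexity of KL and (17) yield
$$\sum_i\mathrm{KL}(\mathbb Q\|\mathbb P_i)\le8\epsilon^2N_0.$$
By Pinsker's and Jensen's inequalities,
$$\delta:=\frac1k\sum_i\mathrm{TV}(\mathbb Q,\mathbb P_i)\le\sqrt{4\epsilon^2N_0/k}=\frac1{64}.$$
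The true law $\frac1k\sum_i\mathbb P_i$ is also within $\delta$ of $\mathbb Q$.

The variables $\phi'_a=\phi_{t,a}\mathbb 1\{N_j\le N_0\}$ are functions of the cut transcript, so
$$\mathbb E\phi'_J\le\frac1k\sum_a\mathbb E_{\mathbb Q}\phi'_a+2\delta\le\frac1k\sum_a\mathbb E\phi'_a+4\delta.$$
Removing the indicator on both sides costs at most $2\mathbb P(N_j>N_0)\le2\mathbb EN_j/N_0$. After averaging, the total additive term is at most $4/64+2\bar N/N_0\le1/8$. ∎

### A.7 Proof of Lemma 5

Fix the sequence of live groups. We check that each new entry has the same conditional law, given the record so far, as in the null environment.

Entries outside the live group's ledger contribute no likelihood factor involving the current $(u,J)$. The posterior of $(u,J)$ given the record is therefore the one computed from that ledger. There are four kinds of entry.

- **Hints** are uniform, by the choice of coupling.
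- **Actions** are the same function of the record in both environments, because the features are.
- **Rewards** of a live arm have conditional mean $\epsilon(\mathbb E[Y_a\mid\text{record}]-b_{t,a})=0$. They are therefore fair signs, as in the null environment. Other arms have the same reward laws in both environments by definition.
- **Labels** of the live group follow the posterior law of $J$ given its ledger. Non-live groups draw their labels independently by the same rule.

Induction on the entries shows that the two records have the same law. ∎
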